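# Deconvolution under dependent multiplicative and additive errors: identifiability and minimax rates from the complex zeros of the Mellin transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the density of $X$ from i.i.d. copies of $Y=UX+V$, where the errors $U$ and $V$ have a known joint law and depend on each other. We treat factors $0<U\le1$ with an additive part that vanishes when $U=1$. Let $\beta$ be the supremum of the real parts of the zeros of $z\mapsto\mathbb E(U^z)$ in the right half-plane, with $\beta=0$ if there are none. For three classes of errors, the law of $X$ is identified among laws with a finite $p$-th moment if and only if $p\ge\beta$. One class is $V=\sqrt{1-U^2}\,\varepsilon$ with normal $\varepsilon$ and any $U$ having a finite negative moment. In the other two, subject to regularity conditions, either $U$ has an atom at one ($\gamma=0$), or $V$ is conditionally normal and $U$ has a density of order $(1-u)^{\gamma-1}$ near one, $\gamma\in\mathbb N$. For these two classes, if $p>\beta$ and $p\ge2\gamma$, the minimax integrated squared risk over Sobolev ellipsoids of order $s$ with bounded $p$-th moment has the exponent $\min\{2s/(2s+4\gamma+1),\,2(1-\beta/p)\}$. If also $p\ge5\gamma$, a data-driven estimator attains this exponent without knowledge of $s$ and $p$.

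*Keywords:* density estimation, measurement errors, Mellin transform, identifiability, minimax theory, adaptation

*2020 MSC:* Primary 62G05; secondary 62G07, 62C20

## 1. Introduction

Our aim is to recover the density $f$ of a real random variable $X$ from i.i.d. copies $Y_1,\dots,Y_n$ of
$$Y=UX+V,$$
where the pair $(U,V)$ is independent of $X$ and has a known law. The characteristic functions of $X$ and $Y$ are related by
$$\varphi_Y(t)=\mathcal A\varphi_X(t):=\mathbb E\big(\varphi_X(Ut)e^{itV}\big),\qquad t\in\mathbb R .$$
The case $U=1$ is additive deconvolution, and the case $V=0$ is multiplicative deconvolution.

Brenner Miguel [4] carried the ridge method from the first problem to the second and looked for the weakest assumptions on the error. He obtains consistency when the Mellin transform of $U$ is non-zero almost everywhere on one vertical line (his condition [G-1]), and minimax rates when its modulus on that line is of polynomial order ([G1]). We ask what replaces these conditions when both errors are present.

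Independent errors can be removed one after the other. In several applications, however, the additive error grows as the signal is attenuated. Survey answers may be correct for some respondents, and noisy and shrunk towards the mean for others [17]. The map $X\mapsto UX+\sqrt{1-U^2}\,\varepsilon$ describes homodyne detection with efficiency $U^2$ [7], and also the variance-preserving noising used in diffusion models [22]. Our problem arises when the efficiency or noise level is random and unrecorded.

For the classes of such errors defined in Section 1.3, identifiability and rates are governed by the complex zeros of the Mellin transform. The simplest case already shows this. Suppose that $X$ is recorded correctly with probability $\pi_0>0$, and otherwise as $uX$ plus independent normal noise, where $u\in(0,1)$ is fixed. Then the law of $X$ is identified among all laws exactly when $\pi_0\ge1/2$. The modulus of the Mellin transform on the imaginary axis is the same for $\pi_0$ and $1-\pi_0$, so no condition on this modulus can decide the matter.

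### 1.1. Related works

Minimax rates for additive errors are given in [11]. Zeros of the error characteristic function are treated in [14] and [2], and samples that are only partly contaminated in [20]. For multiplicative errors, Mellin methods were developed in [1, 5, 4] and extended to unknown error laws in [6, 16]. A parametric model with independent errors of both kinds appears in [21]. For general error mechanisms, injectivity of the error operator is usually imposed as an assumption, as in [15]. We know of no earlier identifiability criterion or minimax theory for the models considered here.

Several analytic ideas that we use are known. The Ornstein–Uhlenbeck generator has a half-plane of eigenvalues on $\mathbb L^1$ [9], and this half-plane moves when polynomial weights are imposed [12]. These eigenfunctions give the easy half of Theorem 1 for the variance-preserving model. Integrable solutions of two-scale equations are constructed in a related way in [8]. Near the origin, our integral equation resembles the cordial Volterra equations of [24], whose spectra are described by a Mellin symbol on a half-plane.

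### 1.2. Organisation

The remainder of this section gives the assumptions and the estimator. Section 2 contains the identifiability criterion and the risk bounds. Section 3 treats the choice of the cut-off parameter, and Section 4 gives examples. All proofs are in the Appendix.

### 1.3. The noise assumptions and the estimator

Write $\langle x\rangle=(1+x^2)^{1/2}$, $\mathbb 1_k=\mathbb 1_{[-k,k]}$ and $\theta=t\,\partial_t$, and let $\|\cdot\|$ be the norm of $\mathbb L^2(\mathbb R)$. For a function $h$ put $\varphi_h(t)=\int e^{itx}h(x)dx$. Let $A$ be the linear map that sends the density of $X$ to that of $Y$, so that $\varphi_{Ah}=\mathcal A\varphi_h$. The symbol $\lesssim$ hides constants that do not depend on $n$, $k$ or the displayed variables.

**Mellin transform.** Put
$$M(z)=\mathbb E(U^z),\qquad \beta=\sup\{\operatorname{Re}z:\ M(z)=0,\ \operatorname{Re}z>0\},\qquad\sup\emptyset:=0 .$$
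If $U$ has a density $g$, then $M(c-1+it)$ is the transform $\mathcal M_c[g](t)$ of [4].

**Noise assumptions.** In each of the following classes $0<U\le1$.

**[A0]** $U$ is bounded away from zero, $c_0:=\mathbb P(U=1)>0$, and $V=0$ on $\{U=1\}$. Given $U=u<1$, the variable $V$ has a density, and $\sup_u\mathbb E(|V|^j\mid U=u)<\infty$ for every $j$. We set $\gamma=0$.

**[A1]** $U$ has a density $g$ on $(0,1)$. For some integer $\gamma\ge1$, the weak derivative $g^{(\gamma-1)}$ is of bounded variation, $g^{(j)}(1-)=0$ for $j<\gamma-1$, and $c_0:=|g^{(\gamma-1)}(1-)|>0$. Given $U=u$, the variable $V$ is normal with mean $m(u)$ and variance $v(u)$. Here $m,v\in C^\infty[0,1]$, $m(1)=v(1)=0$, $v'(1)<0$, and $v>0$ on $[0,1)$.

**[A2]** $V=\sqrt{1-U^2}\,\varepsilon$, where $\varepsilon$ is standard normal and independent of $U$, and $\mathbb E(U^{-a})<\infty$ for some $a>0$.

**The estimator.** Assume [A0] or [A1]. Under [A0] let $D=c_0^{-1}$. Under [A1] let
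$$D=c_0^{-1}(\theta+\Lambda(t)+1)^\gamma,\qquad\Lambda(t)=itm'(1)-t^2v'(1)/2 .$$
By Lemma 1, $D\mathcal A$ is a Volterra operator of the second kind,
$$B\varphi(t)=\varphi(t)+\int_{(0,\infty)}\varphi(e^{-w}t)K(w,t)\,\lambda(dw).\tag{1}$$
By Lemma 2, $\beta<\infty$. Let $J=\lfloor\beta\rfloor$ and $\sigma\in(\beta,J+1)$. Denote by $\mathbb S_\sigma$ the space of functions $P+r$, where $P$ is a polynomial of degree at most $J$ and $\int_{-k}^k|r(t)|^2|t|^{-2\sigma-1}dt<\infty$ for every $k$. This space contains all smooth functions, and $B$ is a bijection of it by Lemma 3.

Let $j^*$ be the first index at which $|Y_j|$ is maximal. We discard this one observation and define, for $k\ge1$,
$$\widehat\varphi_Y(t)=\frac1n\sum_{j\ne j^*}e^{itY_j},\qquad \widehat f_k(x)=\frac1{2\pi}\int_{-k}^ke^{-itx}\,(B^{-1}D\widehat\varphi_Y)(t)\,dt .\tag{2}$$
The spaces $\mathbb S_\sigma$ are nested, so $\widehat f_k$ does not depend on $\sigma$. We write $f_k$ for the function with Fourier transform $\mathbb 1_k\varphi_X$.

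## 2. Minimax theory

For $s,p,L>0$ let $\mathbb D^{s,p}(L)$ be the set of densities $f$ with
$$\int\langle t\rangle^{2s}|\varphi_f(t)|^2dt\le L\quad\text{and}\quad\int|x|^pf(x)dx\le L .$$
The minimax risk is $\mathcal R_n=\inf_{\widehat f}\sup_{f\in\mathbb D^{s,p}(L)}\mathbb E\|\widehat f-f\|^2$. Below, $L_0$ is a constant that depends only on $s$ and $p$.

### 2.1. Identifiability and general consistency

**Theorem 1.** *Assume [A0], [A1] or [A2], and let $p\ge0$.*

1. *If $p\ge\beta$, two laws of $X$ that have finite $p$-th absolute moments and give the same law of $Y$ are equal.*
2. *If $p<\beta$, there are two distinct smooth densities with finite $p$-th absolute moments that give the same law of $Y$.*
3. *For $s,p>0$ and $L\ge L_0$, we have $\mathcal R_n\to0$ if and only if $p\ge\beta$.*

Taking $p=0$, the law of $X$ is identified among all laws exactly when $M$ has no zero in the open right half-plane. The next result shows that the obstruction is topological. It needs neither a bound on $U$ nor any moments.

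**Proposition 1.** *Let the law of $(U,V)$ be the sum of an atom at $(1,0)$ and an absolutely continuous measure on $(0,\infty)\times\mathbb R$. Suppose that $M(i\xi)\ne0$ for all real $\xi$, and put $\kappa=-(2\pi)^{-1}[\arg M(i\xi)]_{-\infty}^{\infty}$. Then $A$ is a Fredholm operator of index $2\kappa$ on $\mathbb L^1(\mathbb R)$. If $\kappa>0$, the density of $X$ is not identified. The same then holds for every Markov operator on $\mathbb L^1(\mathbb R)$ that is close enough to $A$ in norm.*

**Remark 1 (Dependence is essential).** Suppose that $U\le1$ and $V$ are independent, with $\varphi_V\ne0$ almost everywhere. Then the law of $UX$ is identified. The function $M$ is bounded and holomorphic in the right half-plane, so $M(i\xi)\ne0$ for almost every $\xi$. Taking logarithms on each half-line identifies the law of $X$, whatever the value of $\beta$.

**Remark 2 (The ridge approach).** In operator form, a ridge estimator with constant ridge level applies $q(A^*A)A^*$ to an estimate of $Af$, for some function $q$. Assume [A0] or [A1] with $\beta>0$. Then $A$ is bounded on $\mathbb L^2(\mathbb R)$, and Lemma 4 gives $h\ne0$ with $Ah=0$. Such an estimator is orthogonal to $h$, so its error is at least $|\int fh|/\|h\|$. It is therefore inconsistent even for some smooth, compactly supported $f$. The estimator (2) instead selects the solution by its regularity at $t=0$.

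### 2.2. Risk bound

The following optional condition removes an arbitrarily small loss in the exponent.

**[S]** $M$ has a zero with real part $\beta>0$. For $\operatorname{Re}z>\beta$, the function $c_0/((1+z)^\gamma M(z))$ is the Laplace transform of a locally finite signed measure $\nu$ on $[0,\infty)$ with $|\nu|([0,w])\lesssim e^{\beta w}$.

We call $\alpha$ *admissible* if $\beta<\alpha<p$, or if [S] holds and $\alpha=\beta\in(p/2,p)$.

**Proposition 2.** *Assume [A0] or [A1]. Let $p>\beta$, $p\ge2\gamma$, $f\in\mathbb L^2(\mathbb R)$ and $\mathbb E|X|^p\le L$. For every admissible $\alpha$ and all $k\ge1$,*
$$\mathbb E\|\widehat f_k-f\|^2\le\|f-f_k\|^2+C\Big(\frac{k^{4\gamma+1}}n+n^{-2(1-\alpha/p)}\Big),$$
*where $C$ depends only on $p,\alpha,L$ and the error law.*

### 2.3. Rates over Sobolev ellipsoids

**Theorem 2 (Upper bound).** *Assume [A0] or [A1], $p>\beta$ and $p\ge2\gamma$. Let $k_o=n^{1/(2s+4\gamma+1)}$. For every admissible $\alpha$,*
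$$\sup_{f\in\mathbb D^{s,p}(L)}\mathbb E\|\widehat f_{k_o}-f\|^2\lesssim n^{-2s/(2s+4\gamma+1)}+n^{-2(1-\alpha/p)} .$$

**Theorem 3 (Lower bound).** *Assume [A0] or [A1], and let $s,p>0$ and $L\ge L_0$. Then $\mathcal R_n\gtrsim n^{-2s/(2s+4\gamma+1)}$. If $M$ has a zero with real part $\zeta$, where $\max(0,\beta-1)<\zeta<p$, then also $\mathcal R_n\gtrsim n^{-2(1-\zeta/p)}$.*

Letting $\alpha$ and $\zeta$ tend to $\beta$, or taking them equal to $\beta$ where this is allowed, gives the following.

**Corollary 1.** *Assume [A0] or [A1], $p>\beta$, $p\ge2\gamma$ and $L\ge L_0$. Then*
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min\Big\{\frac{2s}{2s+4\gamma+1},\ 2\Big(1-\frac\beta p\Big)\Big\}.$$
*If the first entry of the minimum is strictly smaller than the second, or if [S] holds, then*
$$\mathcal R_n\asymp n^{-2s/(2s+4\gamma+1)}+n^{-2(1-\beta/p)} .$$

Under [A1], the first term corresponds to a degree of ill-posedness $2\gamma$, twice the order of decay of $M$. The second term does not improve with $s$. For $\beta<p<2\beta$ it dominates once $s$ is large.

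## 3. Data-driven method

The estimator (2) does not use $p$, but $k_o$ depends on $s$. We select $k$ by a Goldenshluger–Lepski rule [13], as is done in [4]. Let $\mathcal K_n=\{k\in\mathbb N:k^{4\gamma+1}\le n\}$ and $\operatorname{pen}(k)=\chi k^{4\gamma+1}/n$. Define
$$\widehat\Gamma(k)=\max_{k'\in\mathcal K_n}\big(\|\widehat f_{k'}-\widehat f_{k\wedge k'}\|^2-\operatorname{pen}(k')\big)_+,\qquad\widehat k\in\arg\min_{k\in\mathcal K_n}\big(\widehat\Gamma(k)+\operatorname{pen}(k)\big).$$

**Theorem 4.** *Assume [A0] or [A1]. There is a constant $\chi_0$, depending only on the error law, with the following property. Let $\chi\ge\chi_0$, $p>\beta$, $p\ge5\gamma$, $\|f\|^2\le L$ and $\mathbb E|X|^p\le L$. Then for every admissible $\alpha$,*
$$\mathbb E\|\widehat f_{\widehat k}-f\|^2\le15\min_{k\in\mathcal K_n}\big(\|f-f_k\|^2+\operatorname{pen}(k)\big)+C\big(n^{-1}+n^{-2(1-\alpha/p)}\big),$$
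*where $C$ depends only on $p,\alpha,L$ and the error law. In particular, $\widehat f_{\widehat k}$ satisfies the bound of Theorem 2 for every $s>0$ and every such $p$.*

## Conclusion

For the error classes studied here, the zero-free half-plane of the Mellin transform takes the place of condition [G-1]. Its abscissa $\beta$ is the number of moments needed for identification. Under [A0] or [A1] with $p>\beta$ and $p\ge2\gamma$, it also determines the minimax exponent together with $\gamma$.

We have not determined the rates for $p=\beta$, for $p<2\gamma$, or under [A2] alone. Without [S], a factor $n^{o(1)}$ remains undetermined in the regime governed by the zeros. For factors on both sides of the error-free value $U=1$, Proposition 1 gives an obstruction but no criterion.

## 4. Examples

**(i) Occasional mean reversion.** Let $(U,V)=(1,0)$ with probability $\pi_0\in(0,1)$. Otherwise let $U=u\in(0,1)$, and let $V$ have any density with all moments finite. Then [A0] holds, $M(z)=\pi_0+(1-\pi_0)u^z$, and
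$$\beta=\Big(\frac{\log((1-\pi_0)/\pi_0)}{\log(1/u)}\Big)_+ .$$
If $\beta>0$, the geometric series for $1/M$ verifies [S]. Hence $\mathcal R_n\asymp n^{-2s/(2s+1)}+n^{-2(1-\beta/p)}$ for all $p>\beta$ and $L\ge L_0$. For $\pi_0=0.15$ and $u=0.9$ we get $\beta\approx16.5$, so sixteen finite moments do not identify $f$.

**(ii) A continuous noise level.** Let $V=\sqrt{1-U^2}\,\varepsilon$ and $g(u)\propto u^{-1-\vartheta}$ on $[u_0,1]$, where $0<u_0<1$. Then [A1] holds with $\gamma=1$, and
$$M(z)=c_0\frac{1-u_0^{z-\vartheta}}{z-\vartheta},\qquad\beta=\vartheta_+ .$$
For $\vartheta=0$, the transform has infinitely many zeros on the imaginary axis, and yet $\mathcal R_n\asymp n^{-2s/(2s+5)}$ for $p\ge2$ and $L\ge L_0$. For $\vartheta>0$, we have $|M(i\xi)|\asymp\langle\xi\rangle^{-1}$, so [G1] holds at $c=1$, and yet fewer than $\vartheta$ moments do not identify $f$.

**(iii) An arithmetic error.** Let $V=\sqrt{1-U^2}\,\varepsilon$, and let $g(u)\propto u^{-1/2}$ on the set where $\lfloor1/u\rfloor\equiv1,2\pmod4$. The indicator of this set is $\sum_{j\le1/u}\chi_4(j)$, where $\chi_4$ is the non-principal character modulo 4. Thus [A2] holds and $M(z)\propto L(z+\frac12,\chi_4)/(z+\frac12)$. By Theorem 1, identifiability among all laws is equivalent to the Riemann hypothesis for this $L$-function. This reformulation is in the spirit of the Nyman–Beurling criterion [3].

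## Appendix A. Preliminaries

Besides the Paley–Wiener theorems, we use four published results.

**(F1)** (Krein; see [25].) An entire function that is a quotient of bounded holomorphic functions in each of two complementary half-planes is of exponential type.

**(F2)** (Titchmarsh; see [25].) If a continuous function and a non-zero finite measure both vanish near $-\infty$ and their convolution is zero, then the function is zero.

**(F3)** (Krein [19].) Let $q\in\mathbb L^1(\mathbb R)$ and $c\ne0$, and suppose that $c+\varphi_q$ has no real zero. Then $h\mapsto ch+(q*h)|_{(0,\infty)}$ is Fredholm on $\mathbb L^1(0,\infty)$. Its index is minus the winding number of $c+\varphi_q$.

**(F4)** (Talagrand's inequality; see [18] and [4, Lemma 1].) Let $\bar Z$ be the mean of $n$ i.i.d. copies of a random element $Z$ of a separable Hilbert space. Suppose that $\|Z\|\le\psi$, $\mathbb E\|\bar Z-\mathbb EZ\|^2\le\Psi^2$, and $\mathbb E|(Z,e)|^2\le\tau$ for all unit vectors $e$. Then, with numerical constants $c,C>0$,
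$$\mathbb E\big(\|\bar Z-\mathbb EZ\|^2-6\Psi^2\big)_+\le C\Big(\frac\tau ne^{-cn\Psi^2/\tau}+\frac{\psi^2}{n^2}e^{-cn\Psi/\psi}\Big).$$

In the rest of this appendix we assume [A0] or [A1]. We write $W=-\log U$.

**Lemma 1.** *There are a measure $\lambda$ on $(0,\infty)$ with $\int e^{w/2}\lambda(dw)<\infty$ and a kernel $K$, smooth in $t$, such that $D\mathcal A\varphi=B\varphi$ on $\mathbb R\setminus\{0\}$ for every bounded continuous $\varphi$, with $B$ as in (1). For all $j,N\ge0$ and $w>0$,*
$$|\partial_t^jK(w,t)|\le C_{j,N}\Big(\frac{\langle e^{-w}t\rangle}{\langle t\rangle}\Big)^N,\qquad\lim_{|t|\to\infty}K(w,t)=0 .\tag{3}$$
*Moreover, for $\operatorname{Re}z>-1/2$,*
$$b(z):=1+\int e^{-zw}K(w,0)\lambda(dw)=c_0^{-1}(1+z)^\gamma M(z).$$

*Proof.* Let $\psi(w,t)=\mathbb E(e^{itV}\mid W=w)$. Under [A0], take $K=\psi$, and let $c_0\lambda$ be the law of $W$ restricted to $(0,\infty)$. Since $W$ is bounded, (3) follows from the moment bounds and the Riemann–Lebesgue lemma.

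Assume [A1], and let $G(w)=e^{-w}g(e^{-w})\mathbb 1_{\{w>0\}}$ be the density of $W$. Its distributional derivatives satisfy
$$|G^{(i)}(w)|\lesssim e^{-w}(w\wedge1)^{\gamma-1-i}\quad(i<\gamma,\ w>0),\qquad G^{(\gamma)}=c_0\delta_0+\mu,$$
where $\mu$ is a signed measure on $(0,\infty)$ with $\int e^{w/2}|\mu|(dw)<\infty$.

For a kernel $H$ put $I[H](t)=\int\varphi(e^{-w}t)H(w,t)dw$. Taking $\log|t|-w$ as the variable of integration shows that $\theta I[H]=I[(\partial_w+\theta)H]$. Since $\mathcal A\varphi=I[G\psi]$, we obtain
$$c_0D\mathcal A\varphi=I\big[\psi\,(\partial_w+\theta+1+\rho)^\gamma G\big],\qquad\rho=(\partial_w+\theta)\log\psi+\Lambda .$$
Here $\rho=\rho_1(w)t+\rho_2(w)t^2$. The functions $\rho_1,\rho_2$ are bounded together with all their derivatives, and they vanish at $w=0$ by the choice of $\Lambda$.

Expand the $\gamma$-th power. One term is $G^{(\gamma)}$. Every other term is a constant multiple of $G^{(i)}(w)t^l$ times $q\ge0$ factors, each a derivative of $\rho_1$ or $\rho_2$. If $a_1,\dots,a_q\ge0$ are the orders of these derivatives, then $l\le2q$ and $i+\sum a_j\le\gamma-1$. The coefficient of $t^l$ is therefore at most a constant times
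$$e^{-w}(w\wedge1)^{\gamma-1-i+q-\sum a_j}\le e^{-w}(w\wedge1)^{l/2}.$$
We also have $v(e^{-w})\asymp w\wedge1$ and $|m(e^{-w})|\lesssim w\wedge1$.

Take $\lambda=|\mu|+e^{-w}dw$. The atom $c_0\delta_0$ gives the first term of (1). The remaining terms give $K(w,t)=S_w(\sqrt{w\wedge1}\,t)$, where $(S_w)_{w>0}$ is bounded in the Schwartz space. This implies (3). At $t=0$ the full kernel is $(\partial_w+1)^\gamma G$, whose Laplace transform is $(1+z)^\gamma M(z)$. ∎

**Lemma 2.** *Every sequence of vertical translates $b(\cdot+i\xi_n)$ has a subsequence that converges locally uniformly on $\{\operatorname{Re}z>-1/2\}$ to a function that is not identically zero. Moreover, $\beta<\infty$, and $\inf_{\operatorname{Re}z\ge\sigma}|b(z)|>0$ for every $\sigma>\beta$.*

*Proof.* The function $b$ is bounded and holomorphic, and $b(z)\to1$ uniformly as $\operatorname{Re}z\to\infty$. This gives $\beta<\infty$ and, by Montel's theorem, the first claim.

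Suppose that $b(z_n)\to0$ with $\operatorname{Re}z_n\ge\sigma$. The real parts are then bounded, so some limit of translates has a zero with real part at least $\sigma$. By Hurwitz's theorem, $b$ has a zero with real part greater than $\beta$. This is a contradiction. ∎

For $\sigma>\beta$, $s\ge0$ and $k\in(0,\infty]$, let $\mathbb L_{\sigma,s}(k)$ be the space of functions on $[-k,k]$ with finite norm
$$\|r\|_{\sigma,s}^2=\int_{|t|\le1}|r(t)|^2|t|^{-2\sigma-1}dt+\int_{|t|>1}|r(t)|^2|t|^{2s}dt .$$
The value $B\varphi(t)$ involves $\varphi$ only between $0$ and $t$, so $B$ acts on functions on $[-k,k]$. Let $B_0$ be the operator (1) with $K(w,t)$ replaced by $K(w,0)$.

**Lemma 3.** *$B$ is invertible on $\mathbb L_{\sigma,s}(k)$, and the norms of $B$ and $B^{-1}$ are bounded uniformly in $k$. For $\sigma\in(\beta,J+1)$, $B$ is a bijection of $\mathbb S_\sigma$.*

*Proof.* The two half-lines are treated alike, so let $t>0$. The map $r\mapsto K(w,\cdot)r(e^{-w}\cdot)$ has norm
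$$\lesssim\sup_t|K(w,t)|\big(\langle t\rangle/\langle e^{-w}t\rangle\big)^{s+1/2}\lesssim1 .$$
Hence $B$ is bounded.

Split $(0,k]$ at two points $t_0<1<t_1$ that do not depend on $k$. Then $B$ is block triangular, and it suffices to invert the three diagonal blocks.

*The block on $(0,t_0]$.* The transform $r\mapsto\int_0^\infty r(t)t^{-z-1}dt$, $\operatorname{Re}z=\sigma$, is a multiple of an isometry on $\mathbb L^2(t^{-2\sigma-1}dt)$. It turns $B_0$ into multiplication by $b$. Functions vanishing on an interval $(0,t')$ correspond to $t'^{-z}$ times the Hardy space of $\{\operatorname{Re}z>\sigma\}$. By Lemma 2, both $b$ and $1/b$ preserve this subspace. So $B_0$ is invertible on the quotient space $\mathbb L^2((0,t'),t^{-2\sigma-1}dt)$, with a bound independent of $t'$. On $(0,t_0]$ the norm of $B-B_0$ is $O(t_0)$. A Neumann series inverts the block if $t_0$ is small.

*The block on $(t_1,\infty)$.* The integral part has norm at most
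$$\int e^{(s+1/2)w}\sup_{t\ge t_1e^w}|K(w,t)|\,\lambda(dw).$$
By (3) and dominated convergence, this is below $1/2$ if $t_1$ is large.

*The block on $(t_0,t_1]$.* Use the equivalent norm of $\mathbb L^2(t^{-2N-1}dt)$. The integral part then has norm $\lesssim\int e^{-Nw}\lambda(dw)$, which is below $1/2$ if $N$ is large.

For the last claim, note that $B$ maps $t^j$ to a smooth function of the form $b(j)t^j+O(t^{j+1})$, with $b(j)>0$. Since $J<\sigma<J+1$, the polynomial part of an element of $\mathbb S_\sigma$ is unique. On polynomial parts, $B$ acts by an invertible triangular matrix. Together with the first claim, this proves bijectivity. ∎

## Appendix B. Proofs of Section 2

Fix a smooth function $\omega$ with $\mathbb 1_{[-1,1]}\le\omega\le\mathbb 1_{[-2,2]}$. Let $f_0$ be the density proportional to $\langle x\rangle^{-p-2}$, and choose $L_0$ so that $f_0\in\mathbb D^{s,p}(L_0/4)$.

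**Lemma 4.** *Let $M(z)=0$ and $\zeta=\operatorname{Re}z>0$. Assume either [A2], or one of [A0], [A1] together with $\zeta>\beta-1$. Then there is a real function $h\ne0$, with all derivatives in $\mathbb L^2(\mathbb R)$, such that*
$$Ah=0,\qquad\int h=0,\qquad|h(x)|\le\langle x\rangle^{-1-\zeta}.$$

*Proof.* We construct a function $\varphi\not\equiv0$ on $(0,\infty)$ with $\mathcal A\varphi=0$ and
$$|\theta^j\varphi(t)|\le C_{j,N}\min(t^\zeta,t^{-N})\quad\text{for all }j,N.\tag{4}$$
Under [A2], take $\varphi(t)=t^ze^{-t^2/2}$. Then $\mathcal A\varphi=M(z)\varphi=0$.

Under [A0] or [A1], choose $\sigma\in(\beta,\zeta+1)$, and put $\varphi_0(t)=t^z\omega(t)$ and $r=B\varphi_0$. Since $b(z)=0$, on $(0,1]$ the function $r$ equals $t^{z+1}$ times a function that is smooth on $[0,1]$. By (3), $r$ and its derivatives decrease rapidly at infinity. Thus $\theta^jr\in\mathbb L_{\sigma,s}(\infty)$ for all $j$ and $s$. Lemma 3 gives a function $\varphi_1$, belonging to all these spaces, with $B\varphi_1=r$.

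We next bound the derivatives of $\varphi_1$. The function $\varphi_1(e^\epsilon\cdot)$ solves the equation with kernel $K(w,e^\epsilon t)$ and right-hand side $r(e^\epsilon\cdot)$. On $\mathbb L_{\sigma,s}(k)$ with $k<\infty$, both the operator and the right-hand side depend smoothly on $\epsilon$. So $\theta^j\varphi_1$ exists in this space, and
$$B\theta^j\varphi_1=\theta^jr-\sum_{i<j}\binom ji\int(\theta^i\varphi_1)(e^{-w}t)\,\theta^{j-i}K(w,t)\,\lambda(dw).$$
By (3), the kernel $\theta^lK$ maps $\mathbb L_{\sigma,s+l}(\infty)$ into $\mathbb L_{\sigma,s}(\infty)$. Induction on $j$ and the uniform bound of Lemma 3 give $\theta^j\varphi_1\in\mathbb L_{\sigma,s}(\infty)$ for all $j$ and $s$. Sobolev's inequality in the variable $\log t$ then yields $|\theta^j\varphi_1(t)|\lesssim\min(t^\sigma,t^{-N})$.

The function $\varphi=\varphi_0-\varphi_1$ satisfies (4), and it is not zero because $\sigma>\zeta$. Also $D\mathcal A\varphi=B\varphi=0$. Under [A0] this says that $\mathcal A\varphi=0$. Under [A1], the null functions of $D$ are $t^{-1}\exp(-\int_0^t\Lambda(x)x^{-1}dx)$ times polynomials in $\log t$. Only the zero function among them is bounded near $0$, so again $\mathcal A\varphi=0$.

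Extend $\varphi$ by $\varphi(-t)=\overline{\varphi(t)}$, and let $h$ be its inverse Fourier transform. Decompose $\varphi$ by a smooth dyadic partition of unity. By (4) and integration by parts, the piece at $|t|\asymp2^l$ contributes to $|h(x)|$ at most a constant times
$$2^l\min(2^{l\zeta},2^{-2l})(1+2^l|x|)^{-N}.$$
Summing over $l\in\mathbb Z$ with $N>1+\zeta$ gives $|h(x)|\lesssim\langle x\rangle^{-1-\zeta}$. Finally $\int h=\varphi(0)=0$, and we multiply $h$ by a small constant. ∎

**Proof of Theorem 1.** *Part 1.* Let $\varphi$ be the difference of the two characteristic functions, so that $\mathcal A\varphi=0$. The identity
$$\mathbb E(Y^j)=\sum_{i\le j}\binom ji\mathbb E(U^iV^{j-i})\,\mathbb E(X^i)$$
shows by induction that the two laws have the same moments up to order $\lfloor p\rfloor$. Taylor's formula and dominated convergence give $\varphi(t)=o(|t|^p)$ as $t\to0$. It suffices to prove that $\varphi=0$ on $(0,\infty)$.

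Write $\widetilde F(z)=\int F(\tau)e^{-z\tau}d\tau$. Suppose that $F$ is bounded, vanishes for $\tau>0$, and is $o(e^{p\tau})$ as $\tau\to-\infty$. Then $\widetilde F$ is holomorphic for $\operatorname{Re}z<p$, and
$$\epsilon\,\widetilde F(p-\epsilon+i\xi)\to0\quad(\epsilon\downarrow0)\qquad\text{for every }\xi .\tag{5}$$
Hence a meromorphic continuation of $\widetilde F$ has no pole on the line $\operatorname{Re}z=p$.

Assume [A0] or [A1]. Put
$$F(\tau)=\varphi(e^\tau)\mathbb 1_{\{\tau\le0\}},\qquad H(\tau)=F(\tau)+\int F(\tau-w)K(w,0)\lambda(dw).$$
From $B\varphi=0$ and $|K(w,t)-K(w,0)|\lesssim|t|$ we get $H(\tau)=O(e^{(p+1)\tau})$ for $\tau\le0$. For $\tau>0$ we have $H(\tau)=O(e^{-\tau/2})$. So $\widetilde H$ is holomorphic on $-1/2<\operatorname{Re}z<p+1$ and bounded on closed substrips. Moreover $b\widetilde F=\widetilde H$ on $-1/2<\operatorname{Re}z<p$. By (5) and $p\ge\beta$, the quotient $\widetilde H/b$ continues $\widetilde F$ holomorphically to $\operatorname{Re}z<p+1$.

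Put $\sigma=p+1/2$. We claim that $\widetilde F$ is bounded on the strip $p-1/4\le\operatorname{Re}z\le\sigma$. Take any sequence $x_n+i\xi_n$ in this strip. By Lemma 2, along a subsequence, $x_n\to x$ and $b(\cdot+i\xi_n)\to b_\infty\not\equiv0$. Choose a small circle around $x$ on which $b_\infty$ has no zero. The functions $\widetilde F(\cdot+i\xi_n)$ are uniformly bounded on this circle for large $n$, hence also inside it. This proves the claim.

Consequently, for $\delta>0$, the integral
$$F_\delta(\tau)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\widetilde F(z)e^{\delta z^2+z\tau}dz$$
does not depend on $x\in[p-1/4,\sigma]$. On the left line, it is the convolution of $F$ with the centred normal density of variance $2\delta$. On the right line, $1/b$ is bounded and $\widetilde H$ is square integrable. By Plancherel's identity, $e^{-\sigma\tau}F_\delta$ stays bounded in $\mathbb L^2$ as $\delta\to0$. Fatou's lemma gives $e^{-\sigma\tau}F\in\mathbb L^2$. Thus $\varphi\in\mathbb L_{\sigma,0}(k)$ for every finite $k$, and Lemma 3 gives $\varphi=0$.

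Now assume [A2]. Put $\Phi(\tau)=\exp(e^{2\tau}/2)\varphi(e^\tau)$. The equation $\mathcal A\varphi=0$ becomes $\mathbb E\Phi(\tau-W)=0$ for all $\tau$. Let $F=\Phi\mathbb 1_{\{\tau\le0\}}$ and $H(\tau)=\mathbb EF(\tau-W)$. Then $H$ vanishes for $\tau\le0$ and is $O(e^{-a\tau})$ for $\tau>0$. Also $M\widetilde F=\widetilde H$ on $-a<\operatorname{Re}z<p$.

By (5) and $p\ge\beta$, $\widetilde F$ extends to an entire function. It is bounded to the left of the line $\operatorname{Re}z=-a/2$, square integrable on this line, and a quotient of bounded functions to its right. By (F1) and the Paley–Wiener theorem, $F$ has compact support. So $\Phi$ vanishes near $-\infty$, and (F2) gives $\Phi=0$.

*Part 2.* Choose a zero with real part $\zeta>p$ to which Lemma 4 applies, and put $q(x)=\langle x\rangle^{-1-\zeta}$. For small $\epsilon>0$ let
$$f_\pm=\Big(1-\epsilon\int q\Big)f_0+\epsilon(q\pm h).$$
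These are distinct smooth densities with finite $p$-th moments, and $Af_+=Af_-$.

*Part 3.* If $p<\beta$, the two densities above lie in $\mathbb D^{s,p}(L)$ for small $\epsilon$. Hence $\mathcal R_n$ is bounded away from zero.

Let $p\ge\beta$. The class $\mathbb D^{s,p}(L)$ is tight, and it is bounded in $\mathbb L^r$ for some $r>2$ by Sobolev's embedding. By Hölder's inequality, its $\mathbb L^2$ tails are uniformly small. Rellich's theorem and Fatou's lemma then show that it is compact in $\mathbb L^2$. On this class, convergence in $\mathbb L^2$ implies convergence in $\mathbb L^1$.

The map $f\mapsto\mathcal A\varphi_f\in\mathbb L^2(e^{-t^2}dt)$ is therefore continuous on the class. It is injective by Part 1, so its inverse is uniformly continuous. In this norm, the empirical characteristic function has mean squared error $O(1/n)$, uniformly in $f$. Take an element of a countable dense subset of the class whose image minimises the distance to it up to $1/n$. This estimator is uniformly consistent in probability. Since the loss is bounded on the class, $\mathcal R_n\to0$. ∎

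**Proof of Proposition 1.** Let $\pi_0$ be the mass of the atom and $q$ the density of the remaining part. Let $q_x$ and $q_x^0$ be the densities of the images of $q$ under $(u,v)\mapsto ux+v$ and, for $x\neq 0$, under $(u,v)\mapsto ux$. Then $Ah=\pi_0h+\int q_xh(x)dx$.

As maps into $\mathbb L^1$, $x\mapsto q_x$ is continuous on $\mathbb R$ and $x\mapsto q^0_x$ is continuous on $\{|x|\ge1\}$. Moreover $\|q_x-q_x^0\mathbb 1_{\{|y|>1\}}\|_{\mathbb L^1}\to0$ as $|x|\to\infty$. These facts are clear for continuous $q$ with compact support in $(0,\infty)\times\mathbb R$. They extend to all $q$ because taking images does not increase $\mathbb L^1$ norms.

Define
$$A^0h=\pi_0h+\mathbb 1_{\{|y|>1\}}\int_{|x|>1}q_x^0h(x)dx .$$
Then $A-A^0$ integrates $h$ against an $\mathbb L^1$-valued function with relatively compact range, so it is a compact operator. In logarithmic coordinates, $A^0$ is the direct sum of two Wiener–Hopf operators with symbol $M(i\xi)$ and a multiple of the identity on $\mathbb L^1[-1,1]$. By (F3), both $A^0$ and $A$ have index $2\kappa$.

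The index is stable under small perturbations. A Markov operator of positive index has a real null function $h\ne0$, and necessarily $\int h=0$. The normalised positive and negative parts of $h$ are distinct densities with the same image. ∎

For the upper bounds put $e_y(t)=e^{ity}$. We have
$$De_y(t)=e^{ity}\sum_{l=0}^\gamma a_l(t)y^l,\tag{6}$$
where $a_l$ is a polynomial that is divisible by $t^l$ and has degree at most $2\gamma-l$. Let $Q_y=B^{-1}[\mathbb 1_1De_y]$, with the inverse taken in $\mathbb S_\sigma$.

**Lemma 5.** *Assume [A0] or [A1]. For $\sigma\in(\beta,J+1)$ we have $\|Q_y\|\lesssim\langle y\rangle^{\sigma\vee\gamma}$. If [S] holds and $\beta>\gamma$, then $\|Q_y\|\lesssim\langle y\rangle^\beta$.*

*Proof.* Let $P_y$ be the polynomial part of $Q_y$. The $j$-th Taylor coefficient of $De_y$ is $O(\langle y\rangle^j)$. By triangularity, so is the $j$-th coefficient of $P_y$.

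Write $x=|t|\langle y\rangle$, and put
$$P_y^*=P_y\mathbb 1_{\{x\le1\}},\qquad r_y=\mathbb 1_1De_y-BP_y^* .$$
Then $|P_y^*|\lesssim1$. For $x\le1$, the function $r_y$ is smooth, its Taylor polynomial of degree $J$ vanishes, and its derivative of order $J+1$ is $O(\langle y\rangle^{J+1})$. Using (6) and (3) on the remaining ranges, we get
$$|r_y(t)|\lesssim\begin{cases}x^{J+1},&x\le1,\\ x^\gamma,&x>1,\ |t|\le1,\\ |t|^{-1},&|t|>1.\end{cases}$$
Since $\sigma$ is not an integer, $\|r_y\|_{\sigma,0}\lesssim\langle y\rangle^{\sigma\vee\gamma}$. The first claim follows from $Q_y=P_y^*+B^{-1}r_y$, Lemma 3 and $\|\cdot\|\le\|\cdot\|_{\sigma,0}$.

For the second claim put $\eta(t)=\mathbb 1_1(t)\int r_y(e^{-w}t)\nu(dw)$. Then $B_0\eta=r_y$ on $[-1,1]$. Since $\gamma<\beta<J+1$,
$$|\eta(t)|\lesssim\sum_{l\ge0}e^{\beta l}\min\{(xe^{-l})^{J+1},(xe^{-l})^\gamma\}\lesssim\min(x^{J+1},x^\beta).$$
Thus $\eta\in\mathbb L_{\sigma,0}(\infty)$ and $\|\eta\|\lesssim\langle y\rangle^\beta$.

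By (3), $|r_y-B\eta|$ is $O(\langle y\rangle^\beta|t|^{\beta+1})$ on $[-1,1]$ and $O(\langle y\rangle^\beta|t|^{-1})$ elsewhere. As $\sigma<\beta+1$, this gives $\|r_y-B\eta\|_{\sigma,0}\lesssim\langle y\rangle^\beta$. We conclude from $Q_y=P_y^*+\eta+B^{-1}(r_y-B\eta)$. ∎

For a function $Z$ with values in a separable Hilbert space, write
$$\Delta[Z]=\frac1n\sum_{j\ne j^*}Z(Y_j)-\mathbb EZ(Y).$$

**Lemma 6.** *If $\mathbb E\langle Y\rangle^p\le L_Y$ and $\|Z(y)\|\le\langle y\rangle^\alpha$ with $p/2\le\alpha<p$, then $\mathbb E\|\Delta[Z]\|^2\le C(L_Y)\,n^{-2(1-\alpha/p)}$.*

*Proof.* Put $R=n^{1/p}$, $Z'=Z\mathbb 1_{\{\langle y\rangle\le R\}}$ and $Z''=Z-Z'$. Then
$$n\Delta[Z]=\sum_j\big(Z'(Y_j)-\mathbb EZ'(Y)\big)-Z'(Y_{j^*})-n\mathbb EZ''(Y)+\sum_{j\ne j^*}Z''(Y_j).$$
The first term has second moment at most $nL_YR^{2\alpha-p}=L_YR^{2\alpha}$. The next two have norms at most $R^\alpha$ and $L_YR^\alpha$.

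For the last term, note that $\mathbb P(j\ne j^*\mid Y_j=y)\le nL_Y\langle y\rangle^{-p}$. Its second moment is therefore at most
$$\big(n\mathbb E\|Z''(Y)\|\big)^2+n^2L_Y\,\mathbb E\big(\langle Y\rangle^{2\alpha-p}\mathbb 1_{\{\langle Y\rangle>R\}}\big)\le2L_Y^2R^{2\alpha}.$$
Dividing by $n^2$ proves the lemma. ∎

**Proof of Proposition 2.** We have $\mathbb E\langle Y\rangle^p\lesssim1+L$. We may assume $\alpha\ge p/2$, since replacing a smaller $\alpha$ by $p/2$ only adds a term $1/n$.

Fix $\sigma\in(\beta,p\wedge(J+1))$. Then $\varphi_X\in\mathbb S_\sigma$ by Taylor's formula. Consider the Banach space of sums $P+r$ with $\deg P\le J$ and $r\in\mathbb L_{\sigma,0}(k)$. In it, $De_y$ has norm at most $C_k\langle y\rangle^{\sigma\vee\gamma}$, so $De_Y$ is integrable. Its mean is $D\varphi_Y=B\varphi_X$. Since $B^{-1}$ is bounded on this space, $\mathbb E(B^{-1}De_Y)=\varphi_X$ on $[-k,k]$.

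Split $De_y$ at $|t|=1$, and apply Lemma 3 to the outer part. By Plancherel's identity,
$$\sqrt{2\pi}\,\|\widehat f_k-f_k\|\le\|\Delta[Q_\cdot]\|+C_B\|\Delta[(\mathbb 1_k-\mathbb 1_1)De_\cdot]\|.\tag{7}$$
The constant $C_B$ depends only on the error law, because any fixed $\sigma>\beta$ can be used for the outer part.

Lemma 5, with a suitable $\sigma$, gives $\|Q_y\|\lesssim\langle y\rangle^\alpha$. From (6) and $\gamma\le p/2$ we get
$$\|(\mathbb 1_k-\mathbb 1_1)De_y\|\lesssim k^{2\gamma+1/2}\langle y\rangle^{p/2}.$$
Apply Lemma 6 to the two terms of (7), with exponents $\alpha$ and $p/2$. The result follows since $f-f_k$ is orthogonal to $\widehat f_k-f_k$. ∎

**Proof of Theorem 2.** On $\mathbb D^{s,p}(L)$ we have $\|f-f_k\|^2\le Lk^{-2s}$. Insert $k=k_o$ in Proposition 2. ∎

**Proof of Theorem 3.** *The first bound.* Take a non-zero smooth function $\eta$ with compact support in $(0,1)$ whose moments of orders $0,\dots,2\gamma$ vanish. For an integer $k\ge2$ put $\eta_j(x)=\eta(kx-j)$ and
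$$f_\iota=f_0+\delta k^{-s}\sum_{j=1}^k\iota_j\eta_j,\qquad\iota\in\{0,1\}^k .$$
The supports of the $\eta_j$ are disjoint and lie in $[0,2]$. Interpolation between integer orders shows that the perturbation has Sobolev norm $O(\delta)$. So for small $\delta$ we have $f_\iota\in\mathbb D^{s,p}(L)$ and $f_\iota\ge f_0/2$.

Let $\iota$ and $\iota'$ differ only in coordinate $j$. We claim that
$$\chi^2(Af_\iota,Af_{\iota'})\lesssim\delta^2k^{-2s-4\gamma-1}.\tag{8}$$
Under [A0], this holds because a Markov kernel does not increase the $\chi^2$-divergence.

Under [A1], the event $\{U\ge1/2,\ |V|\le1\}$ has positive probability, so $Af_0(y)\gtrsim\langle y\rangle^{-p-2}$. Let $\|\cdot\|_*$ be the norm of $\mathbb L^2(\langle y\rangle^{p+2}dy)$. With $N_v$ the centred normal density of variance $v$, put
$$A_u\eta_j(y)=\int\eta_j(x)N_{v(u)}(y-ux-m(u))\,dx .$$
For $u\ge1/2$, Minkowski's inequality gives $\|A_u\eta_j\|_*\lesssim k^{-1/2}$. For every $u<1$, expand the normal density in $x$ around $j/k$, with a remainder of order $2\gamma$. The vanishing moments and $v(u)\asymp1-u$ give
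$$\|A_u\eta_j\|_*\lesssim k^{-2\gamma-1}(1-u)^{-\gamma-1/4}.$$
Since $g(u)\lesssim(1-u)^{\gamma-1}$,
$$\|A\eta_j\|_*\lesssim k^{-1/2}\int_0^{k^{-2}}w^{\gamma-1}dw+k^{-2\gamma-1}\int_{k^{-2}}^1w^{-5/4}dw\lesssim k^{-2\gamma-1/2}.$$
This proves (8).

Choose $k\asymp n^{1/(2s+4\gamma+1)}$. Then the $\chi^2$-divergence between neighbouring product laws is bounded. Assouad's lemma [23, Section 2.7] gives
$$\mathcal R_n\gtrsim k\cdot k^{-2s}\|\eta_1\|^2\asymp k^{-2s}.$$

*The second bound.* Take $h$ from Lemma 4. Let $R=R_0n^{1/p}$ and $\epsilon=\delta R^{\zeta-p}$, where $R_0$ is a large constant. Put
$$h_R=h\,\omega(\cdot/R),\qquad q_R=\langle\cdot\rangle^{-1-\zeta}\omega(\cdot/R),$$
$$f_\pm=\Big(1-\epsilon\int(q_R\pm h_R)\Big)f_0+\epsilon(q_R\pm h_R).$$
The functions $q_R\pm h_R$ are non-negative. Their masses and Sobolev norms are bounded in $R$, and their $p$-th moments are $O(R^{p-\zeta})$. So $f_\pm\in\mathbb D^{s,p}(L)$ for small $\delta$.

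We have $f_+-f_-=2\epsilon(h_R-f_0\int h_R)$. For large $R_0$, this has norm at least $\epsilon\|h\|$. Since $Ah=0$ and $\int h=0$,
$$\|Af_+-Af_-\|_{\mathbb L^1}\le4\epsilon\|h-h_R\|_{\mathbb L^1}\lesssim\epsilon R^{-\zeta}\le\delta/n .$$
For small $\delta$, the two sample laws are thus at total variation distance at most $1/2$. The two-point bound [23, Theorem 2.2] gives $\mathcal R_n\gtrsim\epsilon^2\asymp n^{-2(1-\zeta/p)}$. ∎

## Appendix C. Proofs of Section 3

**Proof of Theorem 4.** Put
$$\Xi=\max_{k\in\mathcal K_n}\big(2\|\widehat f_k-f_k\|^2-\operatorname{pen}(k)\big)_+ .$$
Fix $k\in\mathcal K_n$. Inserting $\widehat f_k$ and $\widehat f_{k\wedge\widehat k}$ and using the definition of $\widehat k$, we get
$$\|\widehat f_{\widehat k}-f\|^2\le3\|\widehat f_k-f\|^2+6\big(\widehat\Gamma(k)+\operatorname{pen}(k)\big).$$
The estimators are nested frequency cut-offs of one function. Hence
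$$\widehat\Gamma(k)\le2\|f-f_k\|^2+\Xi,\qquad\|\widehat f_k-f\|^2\le\|f-f_k\|^2+\tfrac12(\operatorname{pen}(k)+\Xi).$$
It remains to show that $\mathbb E\Xi\lesssim n^{-1}+n^{-2(1-\alpha/p)}$.

The first term in (7) does not depend on $k$ and was bounded in the proof of Proposition 2. For the second, put $\Delta_l(t)=\Delta[y\mapsto y^le^{ity}]$. By (6), it is at most $C\sum_{l\le\gamma}k^{2\gamma-l}\|\mathbb 1_k\Delta_l\|$, where $C$ depends only on the error law. So a suitable $\chi_0$ exists once we prove, for $0\le l\le\gamma$, that
$$\mathbb E\max_{k\in\mathcal K_n}k^{4\gamma-2l}\big(\|\mathbb 1_k\Delta_l\|^2-24k^{2l+1}/n\big)_+\lesssim1/n .\tag{9}$$

Let $R=n^{1/p}$. Let $\Delta_l'$ be the centred empirical mean of $y^le^{ity}\mathbb 1_{\{\langle y\rangle\le R\}}$ over all $n$ observations. Then
$$\sup_t|\Delta_l-\Delta_l'|\le\frac{R^l}n+\mathbb E\big(|Y|^l\mathbb 1_{\{\langle Y\rangle>R\}}\big)+\frac1n\sum_j|Y_j|^l\mathbb 1_{\{\langle Y_j\rangle>R\}} .$$
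As $2l\le p$, the right side has second moment $O(R^{2l}/n^2)$. Put $k_*=n^{1/(4\gamma+1)}$. The contribution of $\Delta_l-\Delta_l'$ to (9) is then $O((R/k_*)^{2l}/n)$. This is $O(1/n)$, because either $l=0$, or $\gamma\ge1$ and $p\ge4\gamma+1$.

We apply (F4) to $\mathbb 1_k\Delta_l'$, with $\psi^2=2kR^{2l}$ and $\Psi^2=2k^{2l+1}/n$. Since $l\le p/5$, we have $n\Psi/\psi\ge n^{3/10}$.

- *The case $l=0$.* The choice of $\Psi$ is valid for all $k$. By Young's inequality we may take any $\tau\ge\int_{-2k}^{2k}|\varphi_Y|$. Since $\|\varphi_Y\|\le\mathbb E(U^{-1/2})\|\varphi_X\|$, we can take $\tau\asymp\sqrt k$. Then $n\Psi^2/\tau\asymp\sqrt k$.
- *The case $l\ge1$.* The choice of $\Psi$ is valid when $k^{2l}\ge\mathbb E|Y|^{2l}$. The boundedly many other values of $k$ contribute $O(1/n)$ by a variance bound. We can take $\tau\asymp k$, so that $n\Psi^2/\tau\asymp k^{2l}$.

In both cases,
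$$\sum_{k\in\mathcal K_n}k^{4\gamma-2l}\,\mathbb E\big(\|\mathbb 1_k\Delta_l'\|^2-12k^{2l+1}/n\big)_+\lesssim1/n .$$
This proves (9) and the oracle inequality. The last assertion of the theorem follows by taking $k=\lfloor k_o\rfloor\in\mathcal K_n$. ∎
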